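# Spline estimators with unequally spaced knots and observations: local asymptotics and a sharp regularity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwarz and Krivobokova found the pointwise bias and variance of regression, penalized and smoothing splines of degree $p=2q-1$, where $q$ is the penalty order, for equidistant knots and observations. We extend their theorem to all $1\le q\le p$ and to designs that follow a positive continuous density on the scale of the bandwidth. The knots need only have a bounded mesh ratio or mesh size $O(\lambda^{1/(2q)})$, where $\lambda$ is the smoothing parameter. The results hold for smooth regression functions, in the periodic case or away from the boundary. For $p<2q-1$, uneven knots create a bias that can dominate both the usual approximation bias and the shrinkage bias. If the knots come from a positive density and the design is also regular on the scale of the knots, the usual two-term bias expansion holds for every continuous knot density when $p\ge 2q-1$. When $p<2q-1$, it holds for every knot density with Hölder exponent $\beta$ if and only if $\beta>(2q-p-1)^2/(p+1)$.

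*Key words and phrases:* Bernoulli polynomials; Equivalent kernels; Knot placement; Monosplines; Penalized splines.

## 1 Introduction

The behavior of a spline estimator at a point is usually read off from an equivalent kernel. For smoothing splines, Silverman (1984) showed how the bandwidth of this kernel adapts to the design density, and Nychka (1995) and Eggermont and LaRiccia (2006) developed the approach further. For regression splines with locally almost equidistant knots, Zhou et al. (1998) expressed the bias through a Bernoulli polynomial, building on Barrow and Smith (1978). Huang (2003) obtained bias bounds and asymptotic normality under weaker conditions.

Equivalent kernels for penalized splines with many equidistant knots and a difference penalty are due to Li and Ruppert (2008), Wang et al. (2011) and Xiao et al. (2012). Claeskens et al. (2009) and Xiao (2019) admit unequally spaced knots. They give convergence rates, as well as local expressions that involve the inverse of the penalized Gram matrix. Huang and Su (2021) give rates for a wide class of models.

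The closest work is Schwarz and Krivobokova (2012, 2016). Their Theorem 3 (Theorem 2 of the journal version) gives an explicit bias and variance over the whole range from regression to smoothing splines. It assumes equidistant knots, equidistant observations, $p=2q-1$ and a Hölder continuous derivative $f^{(2q)}$. Both versions propose, without proof, a formula for unequal spacing.

We relax all four assumptions, for periodic splines and at interior points. The conditions that remain are (A1)–(A3) in Section 2. There are three main conclusions.

First, we obtain the equivalent kernel, the variance and the bias without assuming that the knots have a density. When they have one, our kernel corrects the proposed formulas.

Second, if $p<2q-1$, the bias contains a term of order up to $\Delta^{2(p+1-q)}h^{2q-p-1}$, where $\Delta$ is the mesh size and $h$ the bandwidth. For $\Delta=o(h)$ this order is attained by knots with mesh ratio arbitrarily close to one. It can exceed both classical orders, $\Delta^{p+1}$ and $\lambda$.

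Third, for $p<2q-1$ we determine how smooth a knot density must be to rule this effect out. The critical Hölder exponent is $(2q-p-1)^2/(p+1)$, and the critical value itself does not suffice.

Fourier methods are not available for uneven knots, so we borrow tools from numerical analysis. Decay estimates by cut-off are familiar from finite elements (Descloux, 1972; Nitsche and Schatz, 1974), and those by exponential weights from Agmon (1982). Our bias decomposition uses the Ritz projection. Its $L_2$ error is known to lose order when $p<2q-1$ (Strang and Fix, 1973), and this loss underlies the new term. For recent error expansions of spline finite elements see Yang and Zhang (2026). The separation of a slow and a fast variable follows Bensoussan et al. (1978).

Section 2 fixes the setting and Section 3 treats kernels and variance. Sections 4 and 5 give the bias for general knots and for knots with a density. Section 6 proves sharpness and Section 7 concludes. The Appendix contains the proofs.

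## 2 Preliminaries and notations

We observe
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,N,\tag{1}$$
with uncorrelated centered errors of variance $\sigma^2>0$. The points $x_i\in[0,1]$ are deterministic and may change with $N$. Fix integers $1\le q\le p$. For knots $0=\tau_0<\dots<\tau_K=1$ and $\lambda\ge0$, the estimator $\widehat f$ minimizes
$$\frac1N\sum_{i=1}^N\{y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(t)\}^2dt\tag{2}$$
over the splines of degree $p$ and class $C^{p-1}$ (*interval case*), or over the periodic ones (*periodic case*). Put
$$m=p+1,\qquad r=p+1-q,\qquad d=2q-p-1,$$
so that $d=q-r$, $m=2r+d$ and $2q=m+d$. Let $\Delta_i=\tau_{i+1}-\tau_i$ have maximum $\Delta$ and minimum $\underline\Delta$, and set
$$h=\max\{\Delta,\lambda^{1/(2q)}\}.$$
Let $\nu$ be the empirical measure of the $x_i$. With a fixed $A\ge1$, we assume the following as $N\to\infty$.

**(A1)** $h\to0$ and $\Delta\le A\max\{\underline\Delta,\lambda^{1/(2q)}\}$.

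**(A2)** For a positive continuous density $g$, $\ \sup_{|I|\le h}|\nu(I)-\int_Ig|=o(h)$, where $I$ runs over intervals.

**(A3)** $f$ has $\max\{m,2q\}$ continuous derivatives.

Some results also use a knot density.

**(K)** $\Gamma(\tau_i)=i/K$, where $\Gamma(t)=\int_0^t\rho$. The function $\rho$ may depend on $N$. It satisfies $A^{-1}\le\rho\le A$ and $\sup_{|t-t'|\le1/K}|\rho(t)-\rho(t')|\to0$.

In the periodic case, the conditions on $f$, $g$ and $\rho$ refer to their periodic extensions.

**Remarks**

1. If the $x_i$ are the quantiles of $g$ at the levels $i/N$, then (A2) is equivalent to $Nh\to\infty$. For a random sample from $g$ it holds almost surely if $Nh/\log N\to\infty$, by Bernstein's inequality. The results then apply conditionally on the design.
2. Smoothing splines are covered whenever $\lambda\to0$ and (A2) holds at the scale $\lambda^{1/(2q)}$, since all gaps in the design are then $o(\lambda^{1/(2q)})$.
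3. If $K\to\infty$ and (A2) holds at the scale $1/K$, knots at the sample quantiles satisfy (K), with $\rho=1/(K\Delta_i)$ on $[\tau_i,\tau_{i+1})$.

Let $\mathcal I=[0,1]$ in the periodic case. In the interval case let $\mathcal I=[C_0h\log(1/h),\,1-C_0h\log(1/h)]$ with a sufficiently large constant $C_0$. All statements are for large $N$, and all remainders are uniform in $x\in\mathcal I$. Positive constants $C,c$ depend only on $p,q,A,g$ and the Hölder exponents involved.

For $\alpha>0$, the Hölder class $\mathcal H^\alpha$ consists of the functions with bounded derivatives of orders $0,\dots,n=\lceil\alpha\rceil-1$, the last being Hölder continuous of order $\alpha-n\in(0,1]$. Its norm is $|\cdot|_\alpha$. We write $\mathcal B_n$ for the Bernoulli polynomials, and $\{t\}$ in their argument for the fractional part of $t$. For $j\ge0$, $D^j$ is the $j$th derivative and $D^{-j}$ is any $j$-fold primitive.

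It is convenient to work on $\mathbb R$. In the periodic case everything is extended periodically. In the interval case we continue $g$ by constants, $\nu$ by $g(t)dt$, and $f$ to an equally smooth function with compact support. The knots are continued periodically, except when (K) is used. Then we extend $\log\rho$, preserving (K) and any assumed Hölder bound up to a constant, and set $\tau_i=\Gamma^{-1}(i/K)$ for $i\in\mathbb Z$. This changes $\Delta$ and $h$ by bounded factors only.

Two reference kernels are needed. The smoothing spline kernel is
$$\mathcal K_{ss}(z)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\mathtt iz u}}{1+u^{2q}}\,du .$$
It decays exponentially, integrates to one, and has vanishing moments of orders $1,\dots,2q-1$.

Next, let $B$ be the B-spline with knots $0,\dots,m$ and $\Phi(z,u)=\sum_jB(u-j)e^{2\pi\mathtt ijz}$. For even $n$ let $Q_n(z)=\sum_l\operatorname{sinc}\{\pi(z+l)\}^{n+2}$. On the integer translates of $B$, the form $\int uv+\kappa\int u^{(q)}v^{(q)}$ has a Toeplitz matrix with symbol
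$$P_\kappa(z)=Q_{2p}(z)+\kappa(2\sin\pi z)^{2q}Q_{2p-2q}(z).$$
Its reproducing kernel is therefore
$$\mathcal K_\kappa(u,v)=\int_0^1\frac{\Phi(z,u)\overline{\Phi(z,v)}}{P_\kappa(z)}\,dz.\tag{3}$$
Up to scaling and the position of the knots, this is the kernel of Schwarz and Krivobokova (2016).

## 3 Equivalent kernels on $\mathbb R$

Let $S$ be the space of splines of degree $p$ on $\mathbb R$ with knots $\tau_i$, and let $S_2=S\cap H^q(\mathbb R)$. For an interval $J$ put
$$a_J(u,v)=\int_Juv\,d\nu+\lambda\int_Ju^{(q)}v^{(q)},\qquad \|u\|_J^2=\int_Ju^2+h^{2q}\int_J(u^{(q)})^2,$$
and let $a=a_{\mathbb R}$.

**Lemma 1** *Under (A1) and (A2), $(S_2,a)$ is a Hilbert space. Its reproducing kernel $\mathcal W_x$ satisfies, for all $x,t\in\mathbb R$,*
$$h|\mathcal W_x(t)|+h^{1/2}\|\mathcal W_x\|_{[t,t+h]}\le Ce^{-c|t-x|/h}.\tag{4}$$
*The minimizer of (2) is unique and has the form $\widehat f(x)=N^{-1}\sum_iW(x,x_i)y_i$. For $x\in\mathcal I$ and bounded $u$, periodic in the periodic case,*
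$$\begin{aligned}\frac1N\sum_iW(x,x_i)u(x_i)&=\int\mathcal W_xu\,d\nu+O(h^{m+2q})\|u\|_\infty,\\ \frac1N\sum_iW(x,x_i)^2&=\int\mathcal W_x^2\,d\nu+O(1).\end{aligned}\tag{5}$$

Let $h_x=\{\lambda/g(x)\}^{1/(2q)}$. Let $\mathcal V_x\in S_2$ represent evaluation at $x$ for the inner product $\int uv+h_x^{2q}\int u^{(q)}v^{(q)}$. It depends on the design only through the number $g(x)$. We write $u_x\simeq v_x$ if $\sup_{x,t}he^{c|t-x|/h}|u_x(t)-v_x(t)|\to0$ for some $c>0$.

**Theorem 1** *Under (A1) and (A2), $g(x)\mathcal W_x\simeq\mathcal V_x$ and*
$$\operatorname{Var}\{\widehat f(x)\}=\frac{\sigma^2\{1+o(1)\}}{Ng(x)}\int\mathcal V_x(t)^2dt\asymp\frac1{Nh}.\tag{6}$$
*In both statements $\mathcal V_x(t)$ may be replaced*

*(i) by $h_x^{-1}\mathcal K_{ss}\{(t-x)/h_x\}$, if $\Delta/h\to0$;*

*(ii) by $K\rho(x)\,\mathcal K_{\kappa(x)}\{K\Gamma(x),\,K\Gamma(x)+K\rho(x)(t-x)\}$ with $\kappa(x)=\lambda\{K\rho(x)\}^{2q}/g(x)$, if (K) holds.*

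**Remarks**

1. Under (K), Parseval's identity turns (6) into
$$\operatorname{Var}\{\widehat f(x)\}\sim\frac{\sigma^2K\rho(x)}{Ng(x)}\int_0^1\frac{|\Phi\{z,K\Gamma(x)\}|^2Q_{2p}(z)}{P_{\kappa(x)}(z)^2}\,dz.$$
2. Schwarz and Krivobokova classify estimators by $k_q=\pi K\lambda^{1/(2q)}$. By (ii), its local version is $k_q\,\rho(x)g(x)^{-1/(2q)}$. Their journal version proposes $k_q\,\rho(x)^{1-1/(2q)}$, which for $\lambda>0$ agrees with this only where $\rho=g$. Their discussion paper divides the bandwidth by $\rho$, whereas (i) shows that $\rho$ drops out as $k_q\to\infty$.

To study the bias, define
$$\ell_x(u)=u(x)-\int\mathcal W_xu\,d\nu,\qquad \ell_x^\tau(u)=u(x)-\int\mathcal V_xu\,dt,$$
$$\ell_x^{ss}(u)=u(x)-\int\mathcal K_{ss}(z)u(x+h_xz)\,dz .$$
By (5), $\mathrm E\{\widehat f(x)\}-f(x)=-\ell_x(f)+o(\lambda+\Delta^m)$.

**Lemma 2** *Assume (A1) and (A2). The functionals $\ell_x$ and $\ell_x^\tau$ annihilate polynomials of degree below $\min\{m,2q\}$. For $0\le j\le\min\{m,2q\}$ and $u$ of polynomial growth,*
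$$|\ell_x(D^{-j}u)|+|\ell_x^\tau(D^{-j}u)|\le Ch^j\sup_t|u(t)|e^{-c|t-x|/h}.\tag{7}$$
*If also $j\ge1$, then uniformly in bounded $u$,*
$$\ell_x(D^{-j}u)=\ell_x^\tau(D^{-j}u)+o(h^j)\|u\|_\infty.\tag{8}$$
*When $\Delta/h\to0$, (8) holds with $\ell_x^{ss}$ in place of $\ell_x^\tau$ as well.*

## 4 Local asymptotics for general knots

For general knots, the role of the Bernoulli polynomial passes to a monospline, that is, a power minus a spline (see Schoenberg, 1973). It arises as the error of spline interpolation of degree $2r-1$.

**Lemma 3** *For bounded $\phi$ there is a unique bounded function $Z[\phi]\in C^{2r-2}(\mathbb R)$ that vanishes at all knots and has $2r$th derivative $\phi$ between them. For $0\le k<r$,*
$$\begin{aligned}|Z[\phi]^{(k)}(t)|&\le C\Delta^{2r-k}\sup_{t'}|\phi(t')|e^{-c|t-t'|/\Delta},\\ \int_t^{t+\Delta}(Z[\phi]^{(r)})^2&\le C\Delta^{2r+1}\|\phi\|_\infty^2.\end{aligned}\tag{9}$$

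The following decomposition is exact.

**Lemma 4** *Assume (A1) and (A2). If $u\in C^m(\mathbb R)$ and $u^{(m)}$ is bounded, then*
$$\ell_x(u)=\lambda\int u^{(q)}\mathcal W_x^{(q)}+\ell_x\big(D^{-d}Z[u^{(m)}]\big).\tag{10}$$

Put $\mu=D^{-d}Z[1]$. This is a monospline of degree $m$ which depends on the knots alone. Set
$$R=\Delta^m\ \text{ if } d\le0,\qquad R=\Delta^{2r}h^d\ \text{ if } d\ge1 .$$
For $d\ge1$ and $z>0$ define
$$\mathcal L(z)=-\int_z^\infty\frac{(w-z)^{d-1}}{(d-1)!}\mathcal K_{ss}(w)\,dw,\qquad\mathcal L(-z)=(-1)^d\mathcal L(z).$$
Taylor's formula gives $\ell_x^{ss}(D^{-d}u)=h_x^d\int\mathcal L(z)u(x+h_xz)dz$. In particular $\int\mathcal L=0$.

**Theorem 2** *Under (A1)–(A3), $\ell_x^\tau(\mu)=O(R)$ and*
$$\mathrm E\{\widehat f(x)\}-f(x)=(-1)^{q+1}\frac{\lambda f^{(2q)}(x)}{g(x)}-f^{(m)}(x)\,\ell_x^\tau(\mu)+o(\lambda+R).\tag{11}$$
*If $p<2q-1$ and $\Delta/h\to0$, then*
$$\ell_x^\tau(\mu)=h_x^d\int\mathcal L(z)\,Z[1](x+h_xz)\,dz+o(R).\tag{12}$$

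**Remarks**

1. For $p=q$ one has $Z[1](t)=-(t-\tau_i)(\tau_{i+1}-t)/2$ on $[\tau_i,\tau_{i+1}]$, with mean value $-\Delta_i^2/12$.
2. Take $p=q=2$ and $\Delta=o(\lambda^{1/4})$. Let the spacing be $\Delta_-$ to the left and $\Delta_+$ to the right of a fixed interior point $x$. Since $\int_0^\infty\mathcal L=-2^{-3/2}$, the bias is
$$-\frac{\lambda f^{(4)}(x)}{g(x)}-\frac{f'''(x)}{24\sqrt2}\,(\Delta_+^2-\Delta_-^2)\,h_x+o(\lambda+\Delta^2h).$$
For a fixed ratio $\Delta_+/\Delta_-\ne1$ and $f'''(x)\neq0$, the second term dominates both $\lambda$ and $\Delta^3$ whenever $h^{3/2}\ll\Delta\ll h$.

## 5 Local asymptotics for knots with a density

Under (K), define
$$b(x)=(-1)^{q+1}\frac{\lambda f^{(2q)}(x)}{g(x)}-\frac{f^{(m)}(x)}{m!\,\{K\rho(x)\}^m}\big[\mathcal B_m(\{K\Gamma(x)\})-\mathcal A(x)\big].\tag{13}$$
The bounded quantity $\mathcal A(x)=N^{-1}\sum_iW(x,x_i)\mathcal B_m(\{K\Gamma(x_i)\})$ accounts for the position of the observations relative to the knots. We ask when
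$$\mathrm E\{\widehat f(x)\}-f(x)=b(x)+o(\lambda+K^{-m}).\tag{14}$$
For $p<2q-1$ put
$$\beta^*=\frac{d^2}{m}=\frac{(2q-p-1)^2}{p+1},$$
and note that $\beta^*<d$.

**Theorem 3** *Assume (A1)–(A3) and (K).*

*(i) If $p\ge2q-1$, then (14) holds.*

*(ii) Let $p<2q-1$ and $|\rho|_\beta\le A$. If $0<\beta\le d$, then (14) holds with the additional remainder $O(K^{-2r}h^{d+\beta})$. For every $\beta>\beta^*$, (14) holds as it stands.*

*(iii) In these statements $\mathcal A(x)$ may be omitted if $p\ge2q-1$, or if (A2) also holds with $1/K$ in place of $h$.*

**Remarks**

1. For $p=2q-1$, $x_i=i/N$, $\rho=1$ and $Nh\to\infty$, formulas (6) and (14) are those of Schwarz and Krivobokova, now with $f^{(2q)}$ merely continuous. The extra term of order $N^{-2q}$ in their discussion paper is negligible in this regime.
2. For $(p,q)=(2,2),(4,3),(3,3),(4,4)$, the threshold $\beta^*$ equals $1/3$, $1/5$, $1$ and $9/5$, respectively.

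## 6 Sharpness

Neither the order $R$ for $p<2q-1$ nor the exponent $\beta^*$ can be improved, even for equidistant observations.

**Theorem 4** *Let $p<2q-1$, $x_i=i/N$ and $x=1/2$.*

*(i) Suppose $\lambda\to0$, $N\lambda^{1/(2q)}\to\infty$ and $K\lambda^{1/(2q)}\to\infty$. For every $\varepsilon>0$ there are knots with $\Delta/\underline\Delta\le1+\varepsilon$ such that $|\ell_x^\tau(\mu)|\asymp R$.*

*(ii) Let $K=\lfloor N^{2q/\{m(4q+1)\}}\rfloor$ and $\lambda=K^{-m}$. Let $f$ be smooth and periodic with $f^{(m)}=1$ near $x$. For every $0<\beta\le\beta^*$ there is a positive knot density $\rho\in\mathcal H^\beta$, independent of $N$, such that*
$$\limsup_{N\to\infty}\frac{|\mathrm E\{\widehat f(x)\}-f(x)-b(x)|}{\lambda h^{\beta-\beta^*}}>0 .$$
*Hence (14) fails, with or without $\mathcal A(x)$.*

With $K$ and $\lambda$ as in (ii), equidistant knots give a mean squared error of order $N^{-4q/(4q+1)}$ at $x$. For $\beta<\beta^*$, the density in (ii) makes it larger by a factor of order $N^{2(\beta^*-\beta)/(4q+1)}$ along a subsequence. Part (i) shows how many knots make their placement irrelevant.

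**Corollary 1** *Under the assumptions of Theorem 4(i), the smoothing spline formula*
$$\mathrm E\{\widehat f(x)\}-f(x)=(-1)^{q+1}\lambda f^{(2q)}(x)+o(\lambda)$$
*holds for all $f$ satisfying (A3) and all knots of bounded mesh ratio if and only if $K\lambda^{m/(4qr)}\to\infty$. For equidistant knots, the strictly weaker condition $K\lambda^{1/m}\to\infty$ suffices.*

## 7 Conclusion

Under (A1)–(A3), one description of the kernel, bias and variance covers regression, penalized and smoothing splines of every degree $p\ge q$. For $p\ge2q-1$ and a continuous knot density, the equidistant formulas remain valid with local parameters. For $p<2q-1$ this is still true of the variance, but for the bias it is guaranteed only when the Hölder exponent of the knot density exceeds $\beta^*$. Points in the boundary layer and design densities with zeros are not treated here.

## A Proofs

To prove an asymptotic statement we may pass to subsequences. We can therefore assume, where convenient, that either $\Delta/h\to0$ or $\Delta\asymp h$. Under (K) these cases are $Kh\to\infty$ and $Kh\asymp1$. Always $Kh\ge1$.

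### Proof of Lemma 1

*Step 1: local equivalence of norms.* A *block* is an interval whose end points are knots and whose length lies in $[h,3h]$. On any interval $J$ of such a length, the Sobolev inequalities give
$$\sup_J|u|\le Ch^{-1/2}\|u\|_J,\qquad\|u'\|_{L_2(J)}\le Ch^{-1}\|u\|_J.\tag{15}$$
Integration by parts and (A2) give, uniformly in $J$ and in absolutely continuous $F$,
$$\Big|\int_JF\,d\nu-\int_JFg\Big|\le o(h)\Big(\sup_J|F|+\int_J|F'|\Big).\tag{16}$$

By (A1), either $\lambda^{1/(2q)}\ge h/A$ or $\underline\Delta\ge h/A$. In the second case, Markov's inequality on each knot interval gives $h^{2q}\int_J(s^{(q)})^2\le C\int_Js^2$ for $s\in S$ and every block $J$. In both cases, therefore, $\int_Js^2g+\lambda\int_J(s^{(q)})^2\asymp\|s\|_J^2$. Applying (15) and (16) with $F=s^2$ yields
$$a_J(s,s)\asymp\|s\|_J^2,\qquad s\in S.\tag{17}$$
Both $\mathbb R$ and $[0,1]$ are disjoint unions of blocks. Hence $(S_2,a)$ is a Hilbert space with continuous point evaluations, and (2) has a unique minimizer. From $a(\mathcal W_x,\mathcal W_x)=\mathcal W_x(x)$ and (15) we get $a(\mathcal W_x,\mathcal W_x)\le C/h$.

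*Step 2: a cut-off within $S$.* Select knots $t_k$, $k\in\mathbb Z$, with $h\le t_{k+1}-t_k\le2h$. Let $L=m+r$ and $J=[t_k,t_{k+L}]$. We claim that for each $s\in S$ there is $\tilde s\in S$ with
$$\tilde s=0\text{ on }(-\infty,t_k],\qquad\tilde s=s\text{ on }[t_{k+L},\infty),\qquad\|\tilde s\|_J\le C\|s\|_J.\tag{18}$$

Write $s^{(q)}=\sum_jc_jN_j$ in the normalized B-splines of order $r$, with supports $[\tau_j,\tau_{j+r}]$. We use de Boor's local stability bound (Schumaker, 1981, Theorem 4.41),
$$|c_j|\le C(\tau_{j+r}-\tau_j)^{-1/2}\|s^{(q)}\|_{L_2[\tau_j,\tau_{j+r}]},$$
whose constant depends only on the order.

Let $v$ be the sum of the terms with $\tau_j\ge t_{k+m}$. It vanishes to the left of $t_{k+m}$. To the right of $t_{k+m}$ it differs from $s^{(q)}$ by at most $r-1$ terms, all supported in $J$. So $\|v\|_{L_2(J)}\le C\|s^{(q)}\|_{L_2(J)}$.

Let $s_1\in S$ be the $q$-fold primitive of $v$ that equals $s$ on $[t_{k+L},\infty)$. Taylor's formula for $s-s_1$ at $t_{k+L}$ gives $\|s_1\|_J\le C\|s\|_J$. To the left of $t_{k+m}$, the function $s_1$ is a polynomial $P$ of degree below $q$.

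Expand $P=\sum_l\gamma_lB_l$ in the B-splines of degree $p$ on the knots $(t_l)$, with supports $[t_l,t_{l+m}]$. These belong to $S$ and satisfy $\|B_l\|_{\mathbb R}\le Ch^{1/2}$. For $k-m<l<k$,
$$|\gamma_l|\le C\sup_{[t_{k-m},t_{k+m}]}|P|\le Ch^{-1/2}\|P\|_{L_2[t_k,t_{k+1}]}\le Ch^{-1/2}\|s_1\|_J .$$
Thus $\tilde s=s_1-\sum_{l<k}\gamma_lB_l$ satisfies (18). The mirror image of (18) holds as well.

*Step 3: decay.* Let $\mathcal E_k=a_{[t_k,\infty)}(\mathcal W_x,\mathcal W_x)$. For $t_k\ge x$, apply (18) to $s=\mathcal W_x$. Then $a(\mathcal W_x,\tilde s)=\tilde s(x)=0$. With (17) and the Cauchy–Schwarz inequality this gives
$$\mathcal E_{k+L}\le C(\mathcal E_k-\mathcal E_{k+L}).$$
So $\mathcal E_k$ decays geometrically from a value of at most $C/h$. The same holds to the left of $x$, and (4) follows from (15) and (17).

By (4) and cut-offs far from $x$, the identity $a(\mathcal W_x,s)=s(x)$ extends to all $s\in S$ for which $\|s\|_{[t,t+h]}$ grows at most polynomially in $t$. For such $s$,
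$$\ell_x(s)=\lambda\int s^{(q)}\mathcal W_x^{(q)}.\tag{19}$$

*Step 4: the estimator.* By the normal equations, $W$ is the reproducing kernel for the quadratic part of (2). In the periodic case, (19) shows that $W(x,t)=\sum_l\mathcal W_x(t+l)$, and (5) follows from (4).

In the interval case let $H=C_0h\log(1/h)$. Two cut-offs give $w\in S$, supported in $[x-H/2,x+H/2]$, with
$$\|w-\mathcal W_x\|_{\mathbb R}\le\delta:=Ch^{-1/2}e^{-cH/h}.$$
For a spline $s$ on $[0,1]$, two further cut-offs give $\tilde s\in S$ that is supported in $[0,1]$, equals $s$ on $[x-H/2,x+H/2]$, and has $\|\tilde s\|_{\mathbb R}\le C\|s\|_{[0,1]}$. Then
$$a_{[0,1]}\{W(x,\cdot)-w,s\}=a(\mathcal W_x-w,\tilde s)=O(\delta)\|s\|_{[0,1]}.$$
Choosing $s=W(x,\cdot)-w$ shows that $\sup_{[0,1]}|W(x,\cdot)-\mathcal W_x|\le Ch^{-1/2}\delta$. For large $C_0$, this bound and (4) imply (5). □

### Proof of Theorem 1

The function $\mathcal V_x/g(x)$ is the kernel $\mathcal W_x$ for the measure $g(x)dt$. Steps 1–3 above apply to this measure, so $\mathcal V_x$ obeys (4). For $s\in S_2$,
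$$a\{g(x)\mathcal W_x-\mathcal V_x,s\}=\int\mathcal V_xs\,\{g(x)dt-d\nu\}.$$
By (4), (15), (16) and the uniform continuity of $g$, the right side is $o(h^{-1/2})\|s\|_{\mathbb R}$. Taking $s=g(x)\mathcal W_x-\mathcal V_x$ gives $\|s\|_\infty=o(1/h)$. The geometric mean of this bound and (4) gives $g(x)\mathcal W_x\simeq\mathcal V_x$.

It follows from (16) that $\int\mathcal W_x^2d\nu=g(x)^{-1}\int\mathcal V_x^2+o(1/h)$. Also $\int\mathcal V_x=1$, by (19) with $s=1$. Together with (4) and the Cauchy–Schwarz inequality, this gives $\int\mathcal V_x^2\asymp1/h$. Now (6) follows from (5).

For (i) and (ii), take any sequence $x=x_N$ and put $w_N(z)=h\mathcal V_x(x+hz)$. This is the kernel at $0$ for the rescaled knots and the penalty $\kappa_N=(h_x/h)^{2q}$. Along a subsequence, $\kappa_N\to\kappa$, and $w_N\to w$ weakly in $H^q$ and locally uniformly. All kernels in question obey the pointwise bound in (4). It therefore suffices to show that the proposed replacement, rescaled in the same way, has the same limit.

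If $\Delta/h\to0$, then $\kappa>0$. Every $\psi\in C_c^\infty$ is an $H^q$ limit of splines on the rescaled knots: thin the knots to a quasi-uniform sequence with vanishing mesh size and use a local quasi-interpolant. Thus
$$\int w\psi+\kappa\int w^{(q)}\psi^{(q)}=\psi(0),$$
and so $w(z)=\kappa^{-1/(2q)}\mathcal K_{ss}(\kappa^{-1/(2q)}z)$. This proves (i).

By (3), the function in (ii) is $\mathcal V_x$ for the equidistant knots $x+\{i-K\Gamma(x)\}/\{K\rho(x)\}$. If $Kh\to\infty$, apply (i) to both knot sequences. If $Kh\asymp1$, then (K) gives
$$K\Gamma(x+hz)-K\Gamma(x)-K\rho(x)hz\to0\tag{20}$$
locally uniformly in $z$. Along a further subsequence, both rescaled knot sequences then converge to the same lattice. Their B-splines converge in $H^q$, because $q\le p$. Both limit kernels are therefore splines on this lattice and satisfy the reproducing identity against each of its B-splines. Hence they coincide. □

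### Proof of Lemma 2

Integration by parts shows that $\mathcal W_x^{(q)}$ is orthogonal to polynomials of degree below $q$. With (19) this proves the first claim for $\ell_x$, and likewise for $\ell^\tau_x$.

For $j=0$, (7) follows from (4) and $\nu([t,t+h])\le Ch$. For $j\ge1$, choose the primitive $U=D^{-j}u$ whose derivatives of order below $j$ vanish at $x$. Then
$$|U(t)|\le|t-x|^j\sup|u|,\qquad|U'(t)|\le|t-x|^{j-1}\sup|u|,$$
with the suprema taken between $x$ and $t$. This and (4) give (7), with a smaller $c$.

Summing (16) over blocks with $F=\mathcal W_xU$ gives $\int\mathcal W_xU\,d\nu=\int\mathcal W_xUg+o(h^j)\|u\|_\infty$. Theorem 1 now yields both forms of (8). □

### Proof of Lemma 3

Rescale so that $\Delta=1$. Every closed interval $J$ of length $r$ contains at least $r$ knots. If $v\in H^r_{\rm loc}$ vanishes at the knots, Rolle's theorem therefore gives
$$\sup_J|v^{(k)}|\le C\|v^{(r)}\|_{L_2(J)},\qquad k<r.\tag{21}$$
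The conditions on $Z=Z[\phi]$ say that $Z$ vanishes at the knots and that $Z^{(2r)}-\phi$ consists of point masses there. The latter is equivalent to
$$\int Z^{(r)}v^{(r)}=(-1)^r\int\phi v$$
for all compactly supported $v\in H^r$ that vanish at the knots.

Let $Z$ be a bounded solution. Since $\underline\Delta>0$, its derivatives up to order $r$ are bounded, so exponentially decaying $v$ are admissible too. Fix $t$ and let $w(t')=\exp[-\gamma\{1+(t'-t)^2\}^{1/2}]$ with $0<\gamma\le1$. The derivatives of $w^2$ of orders $1,\dots,r$ are bounded by $C\gamma w^2$. Taking $v=w^2Z$ and using (21), we obtain
$$\|wZ^{(r)}\|_2^2\le C\gamma\|wZ^{(r)}\|_2^2+C\|w\phi\|_2\|wZ^{(r)}\|_2 .$$
For small $\gamma$ this gives $\|wZ^{(r)}\|_2\le C\|w\phi\|_2$. With (21), this proves (9) and uniqueness.

For compactly supported $\phi$, a solution in $H^r(\mathbb R)$ exists by (21) and the Lax–Milgram lemma. For general $\phi$, the weighted estimate shows that the solutions for $\phi1_{[-n,n]}$ converge locally in $H^r$ to a bounded solution. □

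### Proof of Lemma 4

Put $Z=Z[u^{(m)}]$ and $\eta=D^{-d}Z$. Then $\eta^{(m)}=Z^{(2r)}$, so $s=u-\eta$ is an element of $S$ of polynomial growth. Also $\eta^{(q)}=Z^{(r)}$.

The $r$th derivative of $\mathcal W_x^{(q)}$ consists of exponentially decaying point masses at the knots, where $Z$ vanishes. Integrating by parts $r$ times gives $\int\eta^{(q)}\mathcal W_x^{(q)}=0$. Applying (19) to $s$ proves (10). □

### Proof of Theorem 2

Apply (10) to $f$. By Theorem 1 and $\int\mathcal V_x=1$,
$$\lambda\int f^{(q)}\mathcal W_x^{(q)}=(-1)^q\lambda\int f^{(2q)}\mathcal W_x=(-1)^q\frac{\lambda f^{(2q)}(x)}{g(x)}+o(\lambda).\tag{22}$$

Next combine (7) and (9), taking $(j,k)=(d,0)$ if $d\ge1$ and $(j,k)=(0,-d)$ otherwise. As $\Delta\le h$, this gives
$$|\ell_x(D^{-d}Z[\phi])|+|\ell_x^\tau(D^{-d}Z[\phi])|\le CR\sup_t|\phi(t)|e^{-c|t-x|/h}.$$
The choice $\phi=1$ shows that $\ell_x(\mu)$ and $\ell_x^\tau(\mu)$ are $O(R)$. The choice $\phi=f^{(m)}-f^{(m)}(x)$ shows that the last term in (10) is $f^{(m)}(x)\ell_x(\mu)+o(R)$.

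It remains to replace $\ell_x(\mu)$ by $\ell_x^\tau(\mu)$. For $d\ge1$ this is (8), whose second form gives (12). For $d\le0$ and $\Delta/h\to0$, both quantities are $O(\Delta^m)=o(\lambda)$, because $m\ge2q$. For $d\le0$ and $\Delta\asymp h$, (9) gives $\sup_J|\mu|+\int_J|\mu'|\le C\Delta^m$ on blocks. Then (16) with $F=\mathcal W_x\mu$ and Theorem 1 show that the difference is $o(\Delta^m)$. □

Three more lemmas are needed for Theorem 3. All of them assume (A1), (A2) and (K). Let
$$\zeta(y)=\frac{\mathcal B_{2r}(y)-\mathcal B_{2r}(0)}{(2r)!},\qquad\bar\zeta=\int_0^1\zeta=-\frac{\mathcal B_{2r}(0)}{(2r)!}\ne0 .$$
For a continuous function $\Psi(t,y)$ of period one in $y$, write
$$\Psi^K(t)=\Psi\{t,K\Gamma(t)\},\qquad\bar\Psi(t)=\int_0^1\Psi(t,y)dy,\qquad|\Psi|_\alpha=\sup_y|\Psi(\cdot,y)|_\alpha .$$

**Lemma 5** *For bounded continuous $\phi$ and a small $c>0$, put*
$$\omega(t)=\sup_{t'}e^{-cK|t-t'|}\big\{|\phi(t')-\phi(t)|+\|\phi\|_\infty|\rho(t')-\rho(t)|\big\}.$$

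*(a) For $0\le k<r$,*
$$\big|K^{2r-k}Z[\phi]^{(k)}(t)-\rho(t)^{k-2r}\phi(t)\zeta^{(k)}(\{K\Gamma(t)\})\big|\le C\omega(t).$$

*(b) If $|\rho|_\alpha\le C$ and $\phi\in\mathcal H^\alpha$, then $Z[\phi]=K^{-2r}\Psi^K$, where $|\Psi|_\alpha\le C|\phi|_\alpha$ and*
$$|\Psi(t,y)-\rho(t)^{-2r}\phi(t)\zeta(y)|\le C\omega(t),\qquad 0\le y\le1.$$

### Proof of Lemma 5

For $z\in[0,1]$ put $e_i(z)=\Delta_i^{-2r}Z[\phi](\tau_i+z\Delta_i)$ and $\phi_i(z)=\phi(\tau_i+z\Delta_i)$. Let $\theta_i=\Delta_{i+1}/\Delta_i$. With $\xi_{ik}=e_i^{(k)}(0)$,
$$e_i(z)=\sum_{k=1}^{2r-1}\xi_{ik}\frac{z^k}{k!}+z^{2r}\int_0^1\frac{(1-v)^{2r-1}}{(2r-1)!}\phi_i(vz)\,dv.\tag{23}$$
The remaining conditions on $Z[\phi]$ are
$$e_i(1)=0,\qquad e_i^{(k)}(1)=\theta_i^{2r-k}\xi_{i+1,k},\quad1\le k\le2r-2 .$$
They form a block bidiagonal system $T(\theta)\xi=F$ in $\ell_\infty(\mathbb Z;\mathbb R^{2r-1})$. The entries of $T(\theta)$ are polynomials in the $\theta_i$. The components of $F_i$ are integrals of $\phi_i$ against fixed polynomials.

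The operator $T(1)$ is block Toeplitz, and its symbol is invertible on the unit circle. Otherwise there would be a nonzero bounded solution for integer knots and $\phi=0$, contrary to Lemma 3. The inverse symbol is analytic near the circle, so the blocks of $T(1)^{-1}$ decay exponentially. Hence $T(1)^{-1}$ is bounded on $\ell_\infty$, and also for the norm $\sup_ie^{-\gamma|i|}|\xi_i|$ with some $\gamma>0$. By (K), $\sup_i|\theta_i-1|\to0$. A Neumann series then bounds $T(\theta)^{-1}$ uniformly in both norms.

(a) Number the knots so that $t\in[\tau_0,\tau_1)$. For $\theta=1$ and $\phi=1$ the solution is $e_i=\zeta$. Denote the corresponding vectors by $\xi^\circ$ and $F^\circ$. Then
$$T(\theta)\{\xi-\phi(t)\xi^\circ\}=F-\phi(t)F^\circ+\phi(t)\{T(1)-T(\theta)\}\xi^\circ .$$
Since $1/(K\Delta_i)$ is the mean of $\rho$ on $[\tau_i,\tau_{i+1}]$, the right side has weighted norm at most $C\omega(t)$. By (23),
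$$\sup_z|e_0^{(k)}(z)-\phi(t)\zeta^{(k)}(z)|\le C\omega(t).$$
Finally, $|K\Delta_0-1/\rho(t)|$ and $|(t-\tau_0)/\Delta_0-\{K\Gamma(t)\}|$ are at most $C\sup_{[\tau_0,\tau_1]}|\rho-\rho(t)|$. This proves (a).

(b) Let $\Lambda=\Gamma^{-1}$. For $y\in[0,1]$ consider the shifted knots
$$\tau_i(t,y)=\Lambda\{\Gamma(t)+(i-y)/K\}.$$
Define $\Psi(t,y)$ as $K^{2r}$ times the value at $t$ of the function $Z[\phi]$ built on these knots. For $y=\{K\Gamma(t)\}$ they are the original knots, so $Z[\phi]=K^{-2r}\Psi^K$. The proof of (a) applies to the shifted knots and gives the stated approximation.

For the shifted knots we have
$$K\Delta_i=\int_{i-y}^{i+1-y}\Lambda'\{\Gamma(t)+z/K\}dz,\qquad K(t-\tau_0)=\int_{-y}^0\Lambda'\{\Gamma(t)+z/K\}dz,$$
and $\phi_i(z)=\phi\{(1-z)\tau_i+z\tau_{i+1}\}$. The class $\mathcal H^\alpha$ is stable under products, under reciprocals of functions bounded away from zero, and under composition with maps whose derivative is in $\mathcal H^\alpha$. Also $|\Lambda'|_\alpha\le C$, because $\Lambda'=1/(\rho\circ\Lambda)$.

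As functions of $t$, therefore, $K\Delta_i$, $\theta_i$ and $z_0=(t-\tau_0)/\Delta_0$ have norm at most $C$. The functions $F_i$ and $\phi_0(vz_0)=\phi\{(1-v)\tau_0+vt\}$ have norm at most $C|\phi|_\alpha$. These bounds are uniform in $i$, $y$, $v$ and $K$.

Differentiate $\xi=T(\theta)^{-1}F$ in $t$ up to order $\lceil\alpha\rceil-1$, and take a difference at the top order. The uniform bound on $T(\theta)^{-1}$ gives $|\xi_0|_\alpha\le C|\phi|_\alpha$. Since $\Psi=(K\Delta_0)^{2r}e_0(z_0)$, formula (23) gives $|\Psi|_\alpha\le C|\phi|_\alpha$.

The same formulas show that $\Psi$ is continuous on $\mathbb R\times[0,1]$. It vanishes for $y=0$ and $y=1$, because $t$ is then a knot. So its periodic extension is continuous. □

**Lemma 6** *Let $d\ge1$, $0\le j\le d$ and $|\rho|_\alpha\le C$. Suppose that $\bar\Psi=0$ and $|\Psi|_\alpha\le1$. Let $\Psi_j$ be the $j$-fold periodic primitive of $\Psi$ in $y$ with mean zero. Then*
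$$\ell_x(D^{-j}\Psi^K)=K^{-j}\ell_x(\rho^{-j}\Psi_j^K)+O(K^{-j-1}+h^jK^{-\alpha}).$$
*In particular, the left side is $O(K^{-j}+h^jK^{-\alpha})$.*

### Proof of Lemma 6

We use induction on $j+\lceil\alpha\rceil$. The case $j=0$ is trivial. For $j\ge1$ put $G=\Psi_1/\rho$, so that $\bar G=0$ and $|G|_\alpha\le C$. We show that
$$\ell_x(D^{-j}\Psi^K)=K^{-1}\ell_x(D^{-(j-1)}G^K)+O(K^{-j-1}+h^jK^{-\alpha}).\tag{24}$$

If $\alpha>1$, the chain rule gives $\Psi^K=K^{-1}DG^K-K^{-1}(\partial_tG)^K$. The induction hypothesis for $(j,\alpha-1)$, applied to $\partial_tG$, proves (24).

If $\alpha\le1$, let $\tilde G$ be a mollification of $G$ in $t$ at the scale $1/K$. Then $\tilde G-G$, $\partial_y\tilde G-\Psi/\rho$ and $K^{-1}\partial_t\tilde G$ are all $O(K^{-\alpha})$. Hence $\Psi^K=K^{-1}D\tilde G^K+O(K^{-\alpha})$. Now (24) follows from (7) and $Kh\ge1$.

Finally, apply the induction hypothesis for $(j-1,\alpha)$ to $G$ in (24), and note that $G_{j-1}=\Psi_j/\rho$. □

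**Lemma 7** *Let $0<\alpha\le d$ and $|\rho|_\alpha\le C$. Then*
$$|\ell_x(D^{-d}v)|\le C|v|_\alpha(h^{d+\alpha}+K^{-m}),\qquad v\in\mathcal H^\alpha.$$

### Proof of Lemma 7

Let $|v|_\alpha=1$. If $\alpha\le2r$, subtract from $v$ its Taylor polynomial at $x$ of degree $\lceil\alpha\rceil-1$. A $d$-fold primitive of this polynomial has degree below $m$ and is annihilated by $\ell_x$. The remainder is at most $C|t-x|^\alpha$, so (7) gives the bound $Ch^{d+\alpha}$.

Now let $\alpha>2r$, and assume the claim for $\alpha-2r$. By (10),
$$\ell_x(D^{-d}v)=\lambda\int v^{(r)}\mathcal W_x^{(q)}+\ell_x(D^{-d}Z[v^{(2r)}]).$$
The Taylor polynomial of $v^{(r)}\in\mathcal H^{\alpha-r}$ has degree below $q$, so it is orthogonal to $\mathcal W_x^{(q)}$. By (4), the first term is $O(\lambda h^{\alpha-r-q})=O(h^{d+\alpha})$.

By Lemma 5(b), $Z[v^{(2r)}]=K^{-2r}\Psi^K$ with $|\Psi|_{\alpha-2r}\le C$. Apply the induction hypothesis to $\bar\Psi$ and Lemma 6 to $\Psi-\bar\Psi$. The second term is then at most
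$$CK^{-2r}\big(h^{d+\alpha-2r}+K^{-m}+K^{-d}+h^dK^{2r-\alpha}\big)\le C(h^{d+\alpha}+K^{-m}).\qquad\square$$

### Proof of Theorem 3

Put $\phi=f^{(m)}$ and $\psi(t)=\mathcal B_m(\{K\Gamma(t)\})$. By (5), $\ell_x(\psi)=\psi(x)-\mathcal A(x)+o(1)$. In view of (10) and (22),
$$\mathrm E\{\widehat f(x)\}-f(x)-b(x)=\frac{\phi(x)\ell_x(\psi)}{m!\{K\rho(x)\}^m}-\ell_x(D^{-d}Z[\phi])+o(\lambda+K^{-m}).\tag{25}$$
In Lemma 5 we have $\|\omega\|_\infty\to0$, by (K) and the uniform continuity of $\phi$.

(i) Let $d\le0$. If $Kh\to\infty$, the first two terms on the right of (25) are $O(K^{-m})=o(\lambda)$.

If $Kh\asymp1$, use Lemma 5(a) with $k=-d$. By (7) and (K), the factor $\rho^{-m}\phi$ may be replaced by its value at $x$, at a cost of $o(K^{-m})$. The function $\zeta^{(k)}$ differs from $\mathcal B_m/m!$ by a constant, and $\ell_x$ annihilates constants. So the two terms cancel up to $o(K^{-m})$.

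(ii) Let $0<\beta\le d$. By (A3), $\phi\in\mathcal H^d\subset\mathcal H^\beta$. Take $\Psi$ from Lemma 5(b). Uniformly in $t$ and $y\in[0,1]$,
$$\Psi-\bar\Psi=\rho^{-2r}\phi\,\frac{\mathcal B_{2r}(y)}{(2r)!}+o(1),\qquad\text{hence}\qquad(\Psi-\bar\Psi)_d=\rho^{-2r}\phi\,\frac{\mathcal B_m(y)}{m!}+o(1).$$
Apply Lemma 6 with $j=d$ to $\Psi-\bar\Psi$, and replace the equicontinuous factor $\rho^{-m}\phi$ by its value at $x$. The resulting term cancels the first term on the right of (25). What is left is
$$\mathrm E\{\widehat f(x)\}-f(x)-b(x)=-K^{-2r}\ell_x(D^{-d}\bar\Psi)+O(K^{-2r-\beta}h^d)+o(\lambda+K^{-m}).\tag{26}$$
By Lemma 7, the right side is $O(K^{-2r}h^{d+\beta})+o(\lambda+K^{-m})$.

Since $2r+d=m$ and $d+\beta^*=2qd/m$,
$$K^{-2r}h^{d+\beta}=h^{\beta-\beta^*}(K^{-m})^{2r/m}(h^{2q})^{d/m}\le h^{\beta-\beta^*}(K^{-m}+h^{2q}).\tag{27}$$
Here $h^{2q}\le\lambda+CK^{-m}$. So the additional remainder is negligible for $\beta^*<\beta\le d$. Larger values of $\beta$ reduce to $\beta=d$.

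(iii) If $d\le0$ and $Kh\to\infty$, then $K^{-m}\mathcal A(x)=o(\lambda)$. If $Kh\asymp1$, then (A2) holds at the scale $1/K$. It therefore suffices to prove $\mathcal A(x)=o(1)$ when (A2) holds at that scale.

Use (16) on intervals of length $1/K$ with $F=\mathcal W_x\psi$, for which $\|F\|_1=O(1)$ and $\|F'\|_1=O(K)$. With Theorem 1 this gives $\mathcal A(x)=\int\mathcal V_x\psi+o(1)$.

For $n\ge1$ and integrable $G$ with total variation $\operatorname{TV}(G)$,
$$\Big|\int G(t)\mathcal B_n(\{K\Gamma(t)\})dt\Big|\le o(1)\|G\|_1+CK^{-1}\operatorname{TV}(G).\tag{28}$$
To see this, replace $G$ by its mean on each knot interval. By (K), the integral of $\mathcal B_n(\{K\Gamma\})$ over such an interval is $o(1/K)$.

If $Kh\to\infty$, take $G=\mathcal V_x$, whose total variation is $O(1/h)$ by (4) and (15). If $Kh\asymp1$, then Theorem 1(ii) and (20) give
$$\int\mathcal V_x\psi=\int\mathcal K_{\kappa(x)}\{K\Gamma(x),v\}\,\mathcal B_m(\{v\})\,dv+o(1).$$
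The last integral is zero. Indeed, the translates of $B$ sum to one, so $\int B(v-j)\mathcal B_m(\{v\})dv=\int_0^1\mathcal B_m=0$ for every $j$. □

### Proof of Theorem 4

The kernel $\mathcal K_{ss}$ is analytic and not identically zero on $(0,\infty)$. Choose $\chi\in C_c^\infty(1,2)$ with $\int\mathcal K_{ss}\chi\ne0$, and put $\varphi=\chi^{(d)}$. Then
$$\int\varphi=0,\qquad\int\mathcal L\varphi=-\int\mathcal K_{ss}\chi\ne0 .$$
In both parts $g=1$, $Kh\to\infty$ and $h=h_x=\lambda^{1/(2q)}$.

(i) On $[0,1]$ let $\rho(t)=1+\delta\varphi\{(t-x)/h\}$, with a small fixed $\delta>0$. This is a density that satisfies (K), and the mesh ratio is $1+O(\delta)$. By Lemma 5(a),
$$K^{2r}Z[1]=\rho^{-2r}\zeta(\{K\Gamma\})+o(1).$$
Insert this in (12), and use (28) with $n=2r$ and $G(t)=h^{-1}\mathcal L\{(t-x)/h\}\rho(t)^{-2r}$. We obtain
$$K^{2r}h^{-d}\ell_x^\tau(\mu)\to\bar\zeta\int\mathcal L\,(1+\delta\varphi)^{-2r}=-2r\delta\bar\zeta\int\mathcal L\varphi+O(\delta^2).$$
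The limit is nonzero for small $\delta$.

(ii) Take a large integer $K_0$. Put $K_{k+1}=K_k^2$ and $h_k=K_k^{-m/(2q)}$, so that $h_{k+1}=h_k^2$. On $[0,1]$ define
$$\rho(t)=1+\sum_{k\ge0}h_k^\beta\,\varphi\{(t-x)/h_k\}.$$
The summands have disjoint supports, integral zero and uniformly bounded $\mathcal H^\beta$ norms. Their derivatives of order below $\beta$ are uniformly summable. So $\rho\in\mathcal H^\beta$, and it is a positive density if $K_0$ is large.

The number $K$ takes every large integer value as $N$ grows. Consider $N$ with $K=K_k$, so that $h=h_k$. For $|t-x|\le h^{1/2}/2$ we have $f^{(m)}(t)=1$ and
$$\rho(t)=1+h^\beta\varphi\{(t-x)/h\}+O(h^{2\beta}).$$
For $|t-x|\le h^{1/2}/4$, the function $\omega$ of Lemma 5 with $\phi=f^{(m)}$ therefore satisfies
$$\omega(t)\le C\big\{h^\beta/(Kh)+h^{2\beta}+\exp(-cKh^{1/2})\big\}=o(h^\beta).$$
In this range, Lemma 5(b) gives
$$\bar\Psi(t)=\bar\zeta\big[1-2rh^\beta\varphi\{(t-x)/h\}\big]+o(h^\beta).$$
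Outside this range $\bar\Psi$ is bounded, and the weight in (7) is at most $\exp(-ch^{-1/2}/4)$. A $d$-fold primitive of a constant is annihilated by $\ell_x$, since $d<m$. Thus Lemma 2 yields
$$\ell_x(D^{-d}\bar\Psi)=-2r\bar\zeta\,h^{d+\beta}\Big\{\int\mathcal L\varphi+o(1)\Big\}.$$

By the equality in (27), $K^{-2r}h^{d+\beta}=\lambda h^{\beta-\beta^*}$. Both remainders in (26) are of smaller order, because $Kh\to\infty$ and $\beta\le\beta^*$. This proves the lower bound. As $N/K\to\infty$, (A2) holds at the scale $1/K$, so $\mathcal A(x)=o(1)$ and its presence makes no difference. □

### Proof of Corollary 1

For knots of bounded mesh ratio,
$$R/\lambda\asymp K^{-2r}h^{-m}=(K\lambda^{m/(4qr)})^{-2r}.$$
If this tends to zero, Theorem 2 gives the formula. Otherwise $R\ge c\lambda$ along a subsequence. By (11), the formula then fails for the knots of Theorem 4(i) and any $f$ with $f^{(m)}(x)\ne0$.

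The claim for equidistant knots follows from Theorem 3(ii). The condition there is strictly weaker because $m^2-4qr=d^2>0$. □
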